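# A short proof of eventual convexity for linear joint chance constraints with a decision-dependent Gumbel–Hougaard copula

Claude

*Autonomous unpublished manuscript*

**MSC:** 90C15, 90C25

**Keywords:** Linear joint chance constraints; Gumbel–Hougaard copulas; Elliptical distributions; Eventual convexity; Hölder's inequality

**Abstract.** We give a short proof of the convexity theorem of Nguyen, Lisser and Liu for linear joint chance constraints with elliptical rows and a Gumbel–Hougaard copula that depends on the decision. As in their theorem, the decision set is compact, convex and avoids the origin, the marginal densities are $r$-decreasing, the probability level exceeds an explicit threshold, and the copula parameter is bounded away from zero and satisfies a curvature condition. The proof consists of Hölder's inequality and two identities for functions of one variable. Our curvature constant is no larger than theirs, once a misprint in its definition is corrected.

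## 1. Introduction

The problem studied in this paper is

$$
\min\ c^\top x\quad\text{subject to}\quad \mathbb P\{Vx\le D\}\ge p,\quad x\in Q. \tag{1}
$$

Here $V=[v_1,\dots,v_K]^\top$ is a random $K\times n$ matrix with $K\ge2$, $D\in\mathbb R^K$ and $p\in(0,1)$. The set $Q\subset\mathbb R^n$ is closed and convex, and $0<\delta_l\le\|x\|\le\delta_u$ on $Q$. We write $S(p)$ for the feasibility set and $J=\{1,\dots,K\}$.

Prékopa [1] proved the convexity of chance constraints with a log-concave distribution and jointly quasi-concave constraint functions. The bilinear constraints in (1) fall outside this result. Henrion and Strugarek [2] introduced $r$-decreasing densities and obtained convexity for large $p$ when the rows are independent and Gaussian. Henrion and Strugarek [3] and van Ackooij [4] used copulas to treat dependent right-hand sides. Cheng, Houda and Lisser [5] considered elliptical rows with a copula that does not depend on $x$.

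Nguyen, Lisser and Liu [6] allowed a Gumbel–Hougaard copula whose parameter $\kappa(x)$ varies with $x$. They split the constraint by auxiliary variables $y_i$ and prove that $U(x,y_i)=p^{y_i^{\kappa(x)}}$ is jointly convex. This takes a Schur complement of the Hessian of $U$ and separate estimates of its two coefficients. The concavity of the marginal probabilities is deduced from lemmas in [2,5]. Zhang and Lisser [7] sharpened the thresholds and treated decision sets containing the origin, as well as skewed distributions. For elliptical rows they keep the same scheme, based on the convexity of $U$. We do not consider their extensions.

We reprove Theorem 1 of [6] without the function $U$. The contributions are the following.

- By Hölder duality, we replace the copula constraint with a family of weighted sums whose weights are *fixed*. One completed square shows that each sum attains its maximum over a segment at an endpoint. This replaces Lemmas 4–7 of [6].
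- We prove the concavity of the marginal probabilities from one identity, so no lemma of [2,5,6] is needed.
- We work under the hypotheses of [6], stated below as Assumptions 1–3, with a simpler curvature constant that is no larger than theirs. A misprint in their constant has to be corrected first (Remark 1).

Section 2 sets up the model and treats a single row. Section 3 studies the weighted sums, Section 4 proves the theorem, and Section 5 concludes. Appendix A concerns only the misprint.

## 2. Basic concepts and preliminary results

**Definition 1.** A random vector is *elliptical* with location $\mu$ and positive definite scale matrix $\Sigma$ if it has the law of $\mu+\Sigma^{1/2}X$, where the law of $X$ is invariant under orthogonal maps.

**Definition 2** ([2]). A density $f$ is *$r$-decreasing* with threshold $t^*>0$ if it is continuous on $(0,\infty)$ and $t^rf(t)$ is strictly decreasing on $(t^*,\infty)$.

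### 2.1. Reformulation of the feasibility set

Let $v_i$ be elliptical with parameters $\mu_i,\Sigma_i$, and let $\lambda_{i,\min},\lambda_{i,\max}$ be the extreme eigenvalues of $\Sigma_i$. Put

$$
\sigma_i(x)=\sqrt{x^\top\Sigma_ix},\qquad
\xi_i(x)=\frac{(v_i-\mu_i)^\top x}{\sigma_i(x)},\qquad
g_i(x)=\frac{D_i-\mu_i^\top x}{\sigma_i(x)},\qquad
m_i=\frac{\|\mu_i\|}{\sqrt{\lambda_{i,\min}}}.
$$

The Cauchy–Schwarz inequality gives

$$
|\mu_i^\top d|\le m_i\,\sigma_i(d)\qquad(d\in\mathbb R^n). \tag{2}
$$

By orthogonal invariance, the distribution function $F_i$ of $\xi_i(x)$ does not depend on $x$. The event $Vx\le D$ is the event that $\xi_i(x)\le g_i(x)$ for all $i\in J$.

**Assumption 1.** There is a function $\kappa:Q\to(0,1]$ such that, for $x\in Q$, the copula of $(\xi_1(x),\dots,\xi_K(x))$ is

$$
C_x(u)=\exp\Big(-\Big[\sum_{i\in J}(-\log u_i)^{1/\kappa(x)}\Big]^{\kappa(x)}\Big).
$$

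Set $\varepsilon=-\log p$ and $z_i(x)=-\log F_i(g_i(x))\in[0,\infty]$, and let $\|\cdot\|_q$ be the $\ell_q$ norm on $\mathbb R^K$. Assumption 1 gives

$$
S(p)=\{x\in Q:\ \|z(x)\|_{1/\kappa(x)}\le\varepsilon\}. \tag{3}
$$

This formula is our only use of Assumption 1.

### 2.2. Concavity of $F_i(g_i(\cdot))$

Fix numbers $r_i$, with $r_i>1$ if $\mu_i\ne0$ and $r_i=1$ if $\mu_i=0$.

**Assumption 2.** Each $F_i$ has an $(r_i+1)$-decreasing density $f_i$ with threshold $t_i^*$, and

$$
p>p^*:=\max\Big\{\frac12,\ \max_{i:\,\mu_i\ne0}F_i\Big(\frac{r_i+1}{r_i-1}\,m_i\Big),\ \max_{i\in J}F_i(t_i^*)\Big\}.
$$

The next statement is known [6, Lemmas 1 and 2]. Its reduction to the convexity of $g_i^{-r_i}$ is the idea of Henrion and Strugarek [2], and that convexity is due to Cheng, Houda and Lisser [5, Lemmas 2 and 3]. We verify it by identity (4).

**Lemma 1.** *Under Assumptions 1 and 2, each $F_i(g_i(\cdot))$ is concave on a convex subset of $Q$ that contains $S(p)$.*

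*Proof.* Drop the index $i$ and put $\rho=(r-1)/(r+1)\in[0,1)$. Let $q=\max\{t^*,m/\rho\}$ if $\mu\neq0$, and $q=t^*$ otherwise. Then $m\le\rho q$ and $F(q)<p$. The set

$$
\Omega=\{x\in Q:\ g(x)>q\}=\{x\in Q:\ \mu^\top x+q\,\sigma(x)<D\}
$$

is convex. It contains $S(p)$, because (3) forces $F(g(x))\ge p$.

Differentiate along a segment of $\Omega$ whose direction $d$ satisfies $\sigma(d)=1$. Then $s:=\sigma'=d^\top\Sigma x/\sigma$ lies in $[-1,1]$, and $\sigma\sigma''=1-s^2$. The function $a=D-\mu^\top x=g\sigma$ is positive and affine, and $|a'|\le m\le\rho g$ by (2). Hence, at each point, $a'/a=\rho\tau/\sigma$ for some $\tau\in[-1,1]$. For $w=g^{-r}=(\sigma/a)^r$ we get

$$
(\log w)'=\frac{r(s-\rho\tau)}{\sigma},\qquad (\log w)''=\frac{r(1-2s^2+\rho^2\tau^2)}{\sigma^2}.
$$

Using $(r+1)\rho=r-1$, we obtain

$$
\begin{aligned}
\frac{\sigma^2w''}{rw}&=r(s-\rho\tau)^2+1-2s^2+\rho^2\tau^2\\
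&=(1-\rho)(1-s^2)+\rho(1-\tau^2)+r\rho(s-\tau)^2\ \ge\ 0.
\end{aligned} \tag{4}
$$

Thus $g^{-r}$ is convex on $\Omega$, with values in $(0,q^{-r})$. On this interval the map $w\mapsto F(w^{-1/r})$ has derivative $-t^{r+1}f(t)/r$, where $t=w^{-1/r}>t^*$. This derivative is nonpositive and decreases as $w$ increases. So $F(g)$ is a concave nonincreasing function of a convex function, and is therefore concave. □

## 3. Quasiconvexity of the weighted sums

In this section Assumptions 1 and 2 hold, $S(p)$ is nonempty, and $c_l>0$ is a lower bound of $\kappa$ on $Q$. Following [6], put

$$
\bar g_i=m_i+\begin{cases}D_i/(\delta_l\sqrt{\lambda_{i,\min}}),&D_i>0,\\ D_i/(\delta_u\sqrt{\lambda_{i,\max}}),&D_i\le0,\end{cases}
$$

$$
\eta=\min_{i\in J}\big(-\log F_i(\bar g_i)\big),\qquad h_l=(\eta/\varepsilon)^{1/c_l},\qquad h_u=1-(K-1)h_l. \tag{5}
$$

By (2) and the bounds on $\|x\|$, we have $g_i\le\bar g_i$ on $Q$. Moreover $F_i(\bar g_i)<1$, since Definition 2 forces $f_i>0$ on $(t_i^*,\infty)$. Together with (3) and $p>1/2$, this gives

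$$
0<\eta\le z_i(x)\le\varepsilon<1\qquad(x\in S(p),\ i\in J). \tag{6}
$$

At a feasible point the $K$ numbers $(z_i(x)/\varepsilon)^{1/\kappa(x)}$ are at least $h_l$ and have sum at most $1$. Hence $Kh_l\le1$ and $0<h_l\le h_u<1$, as in [6, Lemma 3]. Define

$$
Y=\Big\{y\in\mathbb R^K:\ y_i\ge h_l\ (i\in J),\ \sum_{i\in J}y_i=1\Big\}\subset[h_l,h_u]^K.
$$

The following lemma is the classical dual description of an $\ell_q$ norm [8], with the weights restricted to $Y$.

**Lemma 2.** *Let $\alpha\in[c_l,1]$ and $\zeta\in[\eta,\varepsilon]^K$. Then $\|\zeta\|_{1/\alpha}\le\varepsilon$ if and only if $\sum_i y_i^{1-\alpha}\zeta_i\le\varepsilon$ for every $y\in Y$.*

*Proof.* Hölder's inequality gives $\sum_i y_i^{1-\alpha}\zeta_i\le\|\zeta\|_{1/\alpha}$ for $y\in Y$.

Conversely, suppose that $\|\zeta\|_{1/\alpha}>\varepsilon$. The numbers $b_i=(\zeta_i/\varepsilon)^{1/\alpha}$ satisfy $b_i\ge h_l$ and $\sum_i b_i>1\ge Kh_l$. So the segment from $(h_l,\dots,h_l)$ to $b$ contains a point $y\in Y$, with $y\le b$ and $y\ne b$. For this point,

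$$
\sum_i y_i^{1-\alpha}\zeta_i=\varepsilon\sum_i y_i^{1-\alpha}b_i^{\alpha}>\varepsilon\sum_i y_i=\varepsilon. \qquad\square
$$

We now let $\alpha$ and $\zeta$ vary while $y$ stays fixed. Put

$$
\omega_0=\frac{(\log h_l)^2}{4\eta\,|\log h_u|}. \tag{7}
$$

**Lemma 3.** *Let $\alpha:[0,1]\to[c_l,1]$ be twice differentiable with $\alpha''\ge\omega_0\,\alpha'^2$. Let $\zeta_i:[0,1]\to[\eta,\varepsilon]$, $i\in J$, be such that $e^{-\zeta_i}$ is affine. Then, for each $y\in Y$, the function*

$$
\Phi_y(t)=\sum_{i\in J}y_i^{1-\alpha(t)}\zeta_i(t)
$$

*satisfies $\Phi_y(t)\le\max\{\Phi_y(0),\Phi_y(1)\}$ on $[0,1]$.*

*Proof.* Consider one summand $\phi=y^{1-\alpha}\zeta$, with the index dropped. Put $L=-\log y$ and $\ell=-\log h_l$, so that $|\log h_u|\le L\le\ell$. Since $e^{-\zeta}$ is affine, $\zeta''=\zeta'^2$. Therefore

$$
\phi'=y^{1-\alpha}(\zeta'+L\zeta\alpha'),\qquad
\phi''=y^{1-\alpha}(\zeta'^2+2L\zeta'\alpha'+L^2\zeta\alpha'^2+L\zeta\alpha'').
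$$

Completing the square in $\zeta'$ gives

$$
\frac{\phi''-\ell\alpha'\phi'}{y^{1-\alpha}}
=\Big(\zeta'+\big(L-\tfrac\ell2\big)\alpha'\Big)^2+(1-\zeta)L(\ell-L)\alpha'^2+\Big(L\zeta\alpha''-\tfrac{\ell^2}{4}\alpha'^2\Big). \tag{8}
$$

The second term is nonnegative because $\zeta<1$ and $0<L\le\ell$. The third is nonnegative because $L\zeta\,\omega_0\ge|\log h_u|\,\eta\,\omega_0=\ell^2/4$.

Summing over $i$ gives $\Phi_y''\ge\ell\alpha'\Phi_y'$, that is, $e^{-\ell\alpha}\Phi_y'$ is nondecreasing. Thus $\Phi_y'$ cannot be positive at one point and negative at a later one. The claim follows from the mean value theorem. □

The last step is the usual one-dimensional maximum principle [9, Chapter 1].

## 4. Convexity of the feasibility set $S(p)$

**Assumption 3.** The function $\kappa$ is twice differentiable, with Hessian $H_\kappa$, and for all $x\in Q$:

(i) $0<c_l\le\kappa(x)\le1$;

(ii) $H_\kappa(x)-\omega\nabla\kappa(x)\nabla\kappa(x)^\top$ is positive semidefinite, where $\omega\ge\omega_0$ is a constant.

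**Theorem 1.** *Suppose that $S(p)$ is nonempty and that Assumptions 1–3 hold. Then $S(p)$ is convex.*

*Proof.* Let $x_0,x_1\in S(p)$. For $t\in[0,1]$ put $x_t=(1-t)x_0+tx_1$ and

$$
\alpha(t)=\kappa(x_t),\qquad \zeta_i(t)=-\log\big[(1-t)F_i(g_i(x_0))+tF_i(g_i(x_1))\big].
$$

By Assumption 3 and (6), these functions satisfy the hypotheses of Lemma 3.

For every $y\in Y$, Lemma 2 and the feasibility of $x_0,x_1$ give $\Phi_y(0),\Phi_y(1)\le\varepsilon$. Hence $\Phi_y(t)\le\varepsilon$ by Lemma 3. Applying Lemma 2 in the other direction, we get $\|\zeta(t)\|_{1/\kappa(x_t)}\le\varepsilon$. Finally, $0\le z_i(x_t)\le\zeta_i(t)$ by Lemma 1, so $x_t\in S(p)$ by (3). □

In [6], Assumption 3(ii) is imposed with $\omega=\varphi_2^*/\varphi_1^*$, where

$$
\begin{aligned}
\varphi_1^*&=c_l\,\varepsilon\,h_l\,|\log h_u|,\\
\varphi_2^*&=\frac{(\log h_l)^2}{4c_l}+\max\big\{[1+(1-\varepsilon h_l)\log h_l]^2,\ [1+c_l(1-\varepsilon)\log h_l]^2\big\}.
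\end{aligned} \tag{9}
$$

That paper also assumes $p\ge e^{-1}$, which already follows from Assumption 2.

**Corollary 1** ([6, Theorem 1]). *Suppose that $S(p)$ is nonempty, that Assumptions 1, 2 and 3(i) hold, and that $H_\kappa-(\varphi_2^*/\varphi_1^*)\nabla\kappa\nabla\kappa^\top$ is positive semidefinite on $Q$, with $h_l,h_u$ as in (5). Then $S(p)$ is convex.*

*Proof.* Since $c_l\le1$ and $\varepsilon h_l\le\varepsilon h_l^{c_l}=\eta$,

$$
\frac{\varphi_2^*}{\varphi_1^*}\ge\frac{(\log h_l)^2}{4c_l^2\,\varepsilon h_l\,|\log h_u|}\ge\omega_0 .
$$

So Theorem 1 applies. □

**Remark 1.** In [6], $h_u$ is printed as $1-(n-1)h_l$. It is derived there, in (B.11), from a sum of $K-1$ terms, so $n$ is a misprint for $K$. For $2\le n\le K$ the printed value can only increase $\varphi_2^*/\varphi_1^*$, and Theorem 1 covers the printed statement too. For $n>K$ the printed condition does not ensure the convexity of the set (3); see Appendix A.

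### 4.1. Comments on the function $\kappa$

These comments are not needed for the results above.

**Remark 2.** The constant $\omega_0$ in Assumption 3 may be replaced by $\omega_1=|\log h_l|/\eta$. Indeed, identity (8) holds for every real $\ell$. For $\ell=0$ its right-hand side is at least $L(\omega_1\zeta-L)\alpha'^2\ge0$, so $\Phi_y$ is convex. As $h_l\to0$ with $K,p,c_l$ fixed, $\omega_1$ has order $|\log h_l|/h_l^{c_l}$, whereas $\varphi_2^*/\varphi_1^*$ has order $(\log h_l)^2/h_l^2$.

**Remark 3.** Our proof applies to the set (3) whether or not some random matrix realizes the given $\kappa$. The experiments of [6] also work with this set.

Realizability is a real restriction. Since $\xi_i(\lambda x)=\xi_i(x)$ for $\lambda>0$, a realizable $\kappa$ satisfies $x^\top\nabla\kappa=0$ in the interior of $Q$. Differentiating gives $H_\kappa x=-\nabla\kappa$, and so $x^\top H_\kappa x=0$. Under Assumption 3 the matrix $H_\kappa$ is positive semidefinite, hence $H_\kappa x=0$ and $\nabla\kappa=0$. Thus a realizable $\kappa$ satisfying Assumption 3 is constant whenever $Q$ has nonempty interior. This argument does not apply to lower-dimensional sets such as the unit simplex.

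## 5. Conclusion

We have reproved the convexity theorem of Nguyen, Lisser and Liu under Assumptions 1–3. Identity (4) handles each row. Hölder's inequality and identity (8) handle the variation of the copula. The argument relies on the Gumbel–Hougaard copula being the exponential of minus a norm, and we make no claim for other Archimedean families.

## Appendix A. The misprint in $h_u$

We show that the set (3) can be nonconvex if (9) is evaluated with $h_u=1-(n-1)h_l$.

Take $K=2$, $\mu_i=0$, $\Sigma_i=I_n$ and $D_i=1$. Let $F_1=F_2=F$ be Student's distribution with two degrees of freedom,

$$
F(t)=\frac12+\frac{t}{2\sqrt{2+t^2}}.
$$

Its density is $2$-decreasing with threshold $2$, so $p^*=F(2)$. For $s>0$ we have $z_i(se_1)=Z(s):=-\log F(1/s)$, where $e_1$ is the first coordinate vector. The function $Z(s)/s^2$ extends analytically to $s=0$ with value $1/2$. We can therefore fix a small $s_0>0$ with

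$$
(\log Z)''(s_0)<0,\qquad \sqrt2\,Z(s_0)<-\log F(2).
$$

Put $\gamma=(\log Z)'(s_0)/\log2$ and, for $\theta>0$,

$$
\kappa(x)=\frac12-\frac1\theta\log\big(1+\theta\gamma(e_1^\top x-s_0)\big).
$$

Then $H_\kappa=\theta\nabla\kappa\nabla\kappa^\top$. At $x=se_1$, the inequality in (3) reads

$$
R(s):=\log Z(s)+\kappa(se_1)\log2\le\log\varepsilon .
$$

We have $R'(s_0)=0$ and $R''(s_0)=(\log Z)''(s_0)+\theta\gamma^2\log2$. Fix $\theta$ so small that $R''(s_0)<0$.

Let $Q=\{se_1:|s-s_0|\le\delta\}$, with $\delta\in(0,s_0)$ so small that $c_l:=1/4\le\kappa\le1$ on $Q$ and $R(s_0\pm\delta)<R(s_0)$. Define $p$ by $\log\varepsilon=\max R(s_0\pm\delta)$. Then $\varepsilon<\sqrt2\,Z(s_0)$, so $p>p^*$. The endpoints of $Q$ belong to the set (3), but its midpoint does not.

None of these choices depends on $n$. As $\delta_l$ ranges over $(0,s_0-\delta]$, the number $h_l=(Z(\delta_l)/\varepsilon)^4$ takes all sufficiently small positive values. Fix a large $n$ and let $h_l$ increase to $1/(n-1)$. With the printed $h_u$, we get $\varphi_1^*\to\infty$ while $\varphi_2^*$ stays bounded. Eventually $\varphi_2^*/\varphi_1^*\le\theta$, and the printed curvature condition holds although the set (3) is not convex.
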